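# Score-based momentum accelerates sampling without log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order score-based flow behind the accelerated regularized Wasserstein proximal (ARWP) method of Tan, Osher and Li, for targets that need not be log-concave. On a target with Cheeger constant $h$, Langevin diffusion can need time $h^{-2}$ to mix. We prove that the flow, averaged in time and followed by one unit of diffusion, mixes in time $O(h^{-3/2})$. This holds in every dimension and for weak solutions. On flat tori of fixed dimension, a restarted ARWP method with finitely many particles attains the same exponent as an iteration count, up to an arbitrarily small loss, from every initial configuration. Finally, we construct smooth two-dimensional targets on which kinetic Langevin diffusion needs time $h^{-2}$, up to logarithms, for every constant or monotone friction. Score-based momentum therefore has a polynomial advantage over thermal momentum in worst-case mixing time.

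## 1. Introduction

Fix a smooth potential $V$ on $\mathbb R^d$ or on a flat torus, and consider sampling from $\pi\propto e^{-V}$. In the absence of convexity, a standard measure of difficulty is the Cheeger constant. Throughout, $h>0$ is a number such that

$$h\,\inf_{c\in\mathbb R}\int|f-c|\,d\pi\le\int|\nabla f|\,d\pi\qquad\text{for all bounded Lipschitz } f.\tag{1}$$

The overdamped Langevin semigroup $\mathsf P_t$, with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$, then has spectral gap $\lambda\ge h^2/4$. The square is attained on long valleys, which a diffusion crosses by a random walk.

The usual remedy is the kinetic Langevin diffusion

$$dX=P\,dt,\qquad dP=-(aP+\nabla V(X))\,dt+\sqrt{2a}\,dB.\tag{2}$$

For convex $V$ it converges at rate $\sqrt\lambda$ [5], which is optimal among lifts [9]. See [18] for an entropic version due to Lu and its mean-field extension. If only $\nabla^2V\succeq-I$ is known, the rate in [5] falls back to order $\lambda$, as does the recent bound in [26]. Lifted Markov chains can be faster without convexity [7], but their construction uses a multicommodity flow on the whole state space.

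A second approach replaces the noise by the score of the current density $\rho_t$ of $X$:

$$\dot X=P,\qquad \dot P=-aP-\nabla V(X)-\nabla\log\rho_t(X).\tag{3}$$

This flow was introduced in [21, 25]. The known accelerated rates for it and for related schemes rely on geodesic convexity [6, 8, 24]. The ARWP method [23] discretizes (3), estimating the score with the regularized Wasserstein proximal operator (RWPO) of [15, 22]. The analysis in [23] treats Gaussian distributions and reports a constant-factor gain over (2), while the experiments there suggest gains on curved valleys and mixtures. For the first-order method, the non-Gaussian analysis in [12] assumes strong convexity and bounds on the iterates.

This leaves open whether (3) can outperform (2) by more than a constant. We show that it can. To our knowledge, our bounds are the first accelerated ones for (3), or for an ARWP-type method, that use only isoperimetry and smoothness.

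### 1.1 Contributions

- Section 2 describes the RWPO relative to its own fixed point. It shows that the kernel force acts as a pressure gradient, up to an error controlled by the energy that one application of the RWPO dissipates.
- Section 3 defines restarted ARWP. It differs from [23] by a smoothed drift, a speed limit, and rare restarts at which the particles are redrawn from the RWPO kernel.
- Section 4.1 proves a dimension-free mixing time $O(h^{-3/2})$ for the unmodified flow (3) (Theorem 1).
- Section 4.2 proves that restarted ARWP reaches the target in $h^{-3/2-\varepsilon}$ iterations, up to logarithms (Theorem 2).
- Section 4.3 proves that (2) admits no such bound (Theorem 3).

Complete proofs are in the appendices. Several ingredients come from earlier work. Our energy is a mollified interaction energy [14], and normalized kernel forces are known to be weighted gradients of such energies [1, 11]. Restarts, trapezoidal energy estimates and time-averaged momentum equations are used in nonconvex optimization [13, 17, 19], and random restart times in [10]. Commutator estimates for particle methods appear in [16]. The example in Theorem 3 is inspired by Penrose's unilluminable room [20].

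## 2. Regularized Wasserstein Proximal

In Sections 2, 3 and 4.2 the state space is a torus $\prod_{j=1}^d\mathbb R/L_j\mathbb Z$ with all $L_j\ge1$. We assume, for an integer $s\ge3$, that

$$\|\nabla^jV\|_\infty\le1,\qquad 1\le j\le s,\tag{4}$$

in operator norm. This only fixes the unit of length. Constants $c,C$ depend on $d$ and $s$, and not on the $L_j$ or the oscillation of $V$. We write $\pi_{\min}\le 1$ for the minimum of the target density.

Let $G_t=e^{t\Delta}$, and use the same symbol for its kernel. Fix $T\in(0,1]$. Let $\psi$ be a multiple of $e^{-V/2}$, put $Z_t=G_t\psi$ and $Z=Z_T$, and normalize so that $\int\psi Z=1$.

**Definition 1** ([15]). The RWPO of a probability measure $\rho$ is

$$\operatorname{WProx}\rho=\int K(\cdot,y)\,\rho(dy),\qquad K(x,y)=\frac{\psi(x)\,G_T(x-y)}{Z(y)}.$$

The kernel $K$ is a locally balanced proposal [27], and it is reversible for $\pi_T:=\psi Z$. Since $|\nabla^j\psi|\le C\psi$ and $\partial_tZ_t=\Delta Z_t$, we have

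$$|\nabla^jZ_t|\le CZ_t\quad(j\le s),\qquad Z_t/\psi=e^{O(t)},\qquad \pi_T/\pi=e^{O(T)}.\tag{5}$$

Relative to $\pi_T$, the RWPO has a symmetric kernel:

$$u=u_\rho:=\frac{\operatorname{WProx}\rho}{\pi_T}=\int k(\cdot,y)\,\rho(dy),\qquad k(x,y)=\frac{G_T(x-y)}{Z(x)Z(y)}.$$

Define the energy and its small-scale part by

$$Q(\rho)=\int u\,d\rho,\qquad M(\rho)=Q(\rho)-\int u^2\,d\pi_T.$$

Thus $Q-1=\chi^2(\operatorname{WProx}\rho\,\|\,\pi_T)+M$.

**Lemma 1.** *Let $\rho$ be a probability measure.*

*(a) We have $M\ge0$ and $\int|\nabla u|^2d\pi_T\le CM/T$.*

*(b) We have $Q(\operatorname{WProx}\rho)\le Q-M$. If $\rho$ is the empirical measure of $x_1,\dots,x_N$, and $\rho'$ is that of independent draws from $K(\cdot,x_i)$, then*

$$\mathbb E\,Q(\rho')\le Q-M+\frac{CT^{-d/2}}{N\pi_{\min}}.$$

The same quantity $M$ controls the difference between the kernel force and the gradient of the pressure $u^2/2$.

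**Lemma 2.** *Let $A\ge1$ be an integer, $s=4A+d+3$ and $T\le1/2$. For every probability measure $\rho$ and every vector field with $\|\Psi\|_{C^s}\le1$,*

$$\Big|\int\Psi\cdot\nabla u\,d\rho-\frac12\int\Psi\cdot\nabla(u^2)\,d\pi_T\Big|\le CT^{-1/2}\log^{d+1}(1/T)\,\big(M+T^{2A-d}Q\big).$$

The proofs are in Appendices B.1 and B.2.

## 3. Restarted Accelerated Regularized Wasserstein Proximal Method

Let $\operatorname{clip}_{\bar v}$ denote the projection onto the centered ball of radius $\bar v$.

> **Algorithm 1 (restarted ARWP).**
>
> **Data:** positions $x_1,\dots,x_N$, regularization $T$, step-size $\eta$, speed limit $\bar v$, restart probability $\theta$.
>
> Set all $p_i=0$. At each iteration, toss one coin for the whole system.
>
> 1. With probability $1-\theta$, compute $u$ from the current empirical measure and update all particles simultaneously:
> $$p_i\leftarrow\operatorname{clip}_{\bar v}\big(p_i-\eta\nabla\log u(x_i)\big),\qquad x_i\leftarrow x_i+\eta p_i.$$
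> 2. With probability $\theta$, restart: set all $p_i=0$ and replace each $x_i$ by an independent draw from $K(\cdot,x_i)$.

In the notation of [23], the damping $a_k\eta$ takes the values $0$ and $1$. The redrawing separates particles that have clumped together. Some such device is needed for a result covering all initial configurations, because ARWP never separates two particles that start at rest at the same point.

### 3.1 Computational Considerations

Let $W_{ij}=-|x_i-x_j|^2/(4T)-\log Z(x_j)$, where $j$ runs over the particles and their periodic images. Then

$$-\nabla\log u(x_i)=\nabla\log Z(x_i)+\frac1{2T}\sum_j\operatorname{softmax}(W_{i,\cdot})_j\,(x_i-x_j).$$

This is the ARWP force with $-\frac12\nabla V(x_i)$ replaced by its local average $\nabla\log Z(x_i)=-\frac12\int\nabla V(x)K(x,x_i)\,dx$. The two agree under the Laplace approximation of $Z$ used in [23]. We assume exact evaluation of $Z$ and $\nabla Z$, and exact draws from $K$.

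## 4. Convergence for Non-Log-Concave Targets

### 4.1 Continuous Time Convergence Rate

Here the state space is $\mathbb R^d$ or a torus. Solutions of (3) need not stay smooth, so we use a weak formulation. Write $\operatorname{div}_\pi\Psi=\nabla\cdot\Psi-\nabla V\cdot\Psi$.

**Definition 2.** A *dissipative solution* of (3), started at rest from $\rho_0$, is a measurable family of probability measures $\rho_t$, vector measures $m_t$ and symmetric matrix measures $S_t$ with the following properties. The block matrix $\left(\begin{smallmatrix}\rho_t&m_t^\top\\ m_t&S_t\end{smallmatrix}\right)$ is positive semidefinite, $\partial_t\rho+\nabla\cdot m=0$ holds weakly with datum $\rho_0$, and

$$a\int_0^\infty\!\!\int d(\operatorname{tr}S_t)\,dt\le \mathrm{KL}(\rho_0\|\pi).\tag{6}$$

Moreover, if $\Psi\in C^1$ and $\Psi,\nabla\Psi,\operatorname{div}_\pi\Psi$ are bounded, then for almost every $t$,

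$$\int\Psi\cdot dm_t=\int_0^t\Big(\int\nabla\Psi:dS_{t'}-a\int\Psi\cdot dm_{t'}+\int\operatorname{div}_\pi\Psi\,d\rho_{t'}\Big)dt'.\tag{7}$$

A smooth, decaying solution qualifies, with $m_t=\mathbb E[P\delta_X]$ and $S_t=\mathbb E[PP^\top\delta_X]$. Indeed, differentiating $\frac12\mathbb E|P|^2+\mathrm{KL}(\rho_t\|\pi)$ gives (6), and differentiating $\mathbb E[\Psi(X)\cdot P]$ gives (7). On a torus, global dissipative solutions exist for all smooth positive $\rho_0$ (Appendix A).

**Theorem 1.** *Assume (1) and $\|\nabla^2V\|_\infty\le1$. Let $\tau\ge E\ge\max\{1,\mathrm{KL}(\rho_0\|\pi)\}$ and $a=(E/\tau)^{1/3}$. For every dissipative solution, the average $\bar\rho=\tau^{-1}\int_0^\infty e^{-t/\tau}\rho_t\,dt$ satisfies*

$$\|\bar\rho\,\mathsf P_1-\pi\|_{\rm TV}\le\frac Ch\Big(\frac E\tau\Big)^{2/3},$$

*where $C$ is an absolute constant.*

*Sketch.* Averaging (7) bounds $\int\operatorname{div}_\pi\Psi\,d\bar\rho$ by a friction term of size $\sqrt{aE/\tau}$ and a stress term of size $E/(a\tau)$. The choice of $a$ balances them. The dual form of (1) supplies test fields of size $1/h$. See Appendix A.

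The corresponding bound for overdamped Langevin diffusion is $Ch^{-1}(E/\tau)^{1/2}$, by the Fisher information estimate of [3] and (1). The gain comes from (6): the particles of (3) have no thermal motion, so the dissipation controls the entire stress $S_t$ linearly.

### 4.2 Finite-Particle Discrete-Time Convergence Rate

Fix $\gamma\in(0,1/2]$ and set $T=h^\gamma$. Take $N\ge3$ with

$$\frac N{(\log N)^{d+1}}\ge\frac{T^{-(d+7)/2}}{h\,\pi_{\min}},\tag{8}$$

and set

$$\Lambda=T^{-1/2}(\log N)^{d+1},\qquad \eta=\frac{c_0}\Lambda,\qquad\theta=\Big(\frac{hT}\Lambda\Big)^{1/2},\qquad\bar v=\theta T.\tag{9}$$

**Theorem 2.** *There are positive constants $s,c_0,h_0,c,C$, depending only on $d$ and $\gamma$, with the following property. Assume (4), and assume (1) with $h\le h_0$. Run Algorithm 1 with (8) and (9) from arbitrary positions. The empirical measure $\rho^{[R]}$ after the $R$-th restart satisfies*

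$$\mathbb E\,\chi^2\big(\operatorname{WProx}\rho^{[R]}\,\|\,\pi\big)\le CNe^{-c\theta^2R}+CT^2.$$

*In particular, the error is $O(h^{2\gamma})$ after an expected number of iterations at most*

$$C\,h^{-3/2-9\gamma/4}\,(\log N)^{(3d+5)/2}.$$

*Sketch.* Between restarts, the weights $u(x_i)$ are nearly constant, so the scheme is nearly a symplectic integrator for $Q$. This yields discrete versions of (6) and (7). Lemma 2 converts the force into a pressure gradient, and by Lemma 1 the restart dissipates the resulting error. Inequality (1) then shows that each run removes a fraction $c\theta^2$ of $Q-1$, down to the level $T^2$. See Appendix B.

Inequality (1) remains true when $h$ is decreased, so the theorem reaches any prescribed accuracy.

### 4.3 Comparison with Kinetic Langevin Diffusion

Bou-Rabee [4] proves non-acceleration for standard discretizations of (2). The following result concerns the exact diffusion.

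**Theorem 3.** *For each $s\ge3$ there is $C$ such that, for all large $n$, there are a potential on a two-dimensional torus and a density $\rho_0\le2\pi$ with the following properties.*

*(a) Condition (4) holds, (1) holds with $h=(n\log^Cn)^{-1}$, and $\pi_{\min}\ge n^{-2}\log^{-C}n$.*

*(b) Let $a:[0,\infty)\to[0,\infty)$ be continuous and monotone, for example constant. The solution of (2) with friction $a(t)$ and initial law $\rho_0\otimes\mathcal N(0,I)$ satisfies*

$$\|\operatorname{Law}(X_t)-\pi\|_{\rm TV}\ge\tfrac18\qquad\text{for all }t\le n^2/\log^4n.$$

*Sketch.* The target is a valley with $n$ hairpin turns. In each turn the Hamiltonian dynamics has a second conserved quantity, whose sign differs at the two ends. Apart from rare particles of high energy, no particle passes a turn without the help of noise. Low friction therefore traps the particles, and high friction makes them diffuse. See Appendix C.

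**Corollary 1.** *On these targets, kinetic Langevin diffusion needs time $n^{2-o(1)}$ to mix. The flow (3) mixes, in the sense of Theorem 1, in time $n^{3/2+o(1)}$. For every $\varepsilon>0$, if $s$ is large enough, Algorithm 1 reaches error $o(1)$ with $O(n^{3+\varepsilon})$ particles in $O(n^{3/2+\varepsilon})$ expected iterations.*

*Proof.* Combine Theorems 1–3, taking $E=1$ and $\gamma$ small. ∎

The averaging and smoothing used in Theorem 1 do not help (2), as the end of Appendix C shows.

## 5. Discussion

Among smooth targets with Cheeger constant $h$, the worst-case mixing exponent of kinetic Langevin diffusion is at least $2$. That of score-based momentum is at most $3/2$. The gain survives the RWPO approximation, the time discretization and the restriction to finitely many particles.

These results have three limitations. First, Theorem 2 uses the modifications in Section 3 and does not cover ARWP exactly as stated in [23]. Second, it counts iterations rather than total work. Its particle number exceeds the volume of the torus, so it is a low-dimensional result. Third, the bounds concern the worst case for a given $h$. For a single high barrier, $\lambda$ is comparable to $h$, and we claim no improvement over Langevin diffusion there. It remains open whether smooth solutions of (3) can achieve the exponent $1$.

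## Appendix A. Convergence of the continuous-time flow

**Proof of Theorem 1.** Define $\bar m$ and $\bar S$ by the same average as $\bar\rho$. By (6), $\operatorname{tr}\bar S$ has mass at most $E/(a\tau)=a^2$. By positive semidefiniteness and Cauchy–Schwarz, $|\bar m|$ has mass at most $a$. Integrating (7) against $\tau^{-2}e^{-t/\tau}$ gives

$$\int\operatorname{div}_\pi\Psi\,d\bar\rho=(a+\tau^{-1})\int\Psi\cdot d\bar m-\int\nabla\Psi:d\bar S.$$

Since $\tau^{-1}\le a^3\le a$, we obtain, with the operator norm on $\nabla\Psi$,

$$\Big|\int\operatorname{div}_\pi\Psi\,d\bar\rho\Big|\le a^2\big(2\|\Psi\|_\infty+\|\nabla\Psi\|_\infty\big).\tag{10}$$

Let $|g|\le1$ and $\int g\,d\pi=0$. By (1), the functional $\nabla f\mapsto\int gf\,d\pi$ has norm at most $1/h$ on a subspace of $L^1(\pi;\mathbb R^d)$. The Hahn–Banach theorem gives a field $\Psi_0$ with $\|\Psi_0\|_\infty\le1/h$ and

$$\int\Psi_0\cdot\nabla f\,d\pi=\int gf\,d\pi\qquad\text{for all bounded Lipschitz }f.$$

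We smooth $\Psi_0$ with the semigroup $\vec{\mathsf P}_t=e^{t(\mathcal L-\nabla^2V)}$. It is self-adjoint on $L^2(\pi;\mathbb R^d)$ and satisfies $\nabla\mathsf P_t=\vec{\mathsf P}_t\nabla$. The field $\Psi_t=\vec{\mathsf P}_t\Psi_0$ obeys

$$\Psi_t=\mathsf P_t\Psi_0-\int_0^t\mathsf P_{t-t'}(\nabla^2V\,\Psi_{t'})\,dt'.$$

Iterating this identity gives $\|\Psi_t\|_\infty\le e^t/h$. Since $\nabla^2V\succeq-I$, the reverse local Poincaré inequality [2, Theorem 4.7.2] yields

$$\|\nabla\mathsf P_tf\|_\infty\le(1-e^{-2t})^{-1/2}\|f\|_\infty.$$

Apply this to the component of the identity along an arbitrary unit vector. It follows that $\Psi_1\in C^1$ and $\|\nabla\Psi_1\|_\infty\le C/h$, with $C$ absolute.

For $f\in C_c^\infty$,

$$\int\Psi_1\cdot\nabla f\,d\pi=\int\Psi_0\cdot\nabla\mathsf P_1f\,d\pi=\int f\,\mathsf P_1g\,d\pi.$$

Hence $\operatorname{div}_\pi\Psi_1=-\mathsf P_1g$, and (10) gives $|\int\mathsf P_1g\,d\bar\rho|\le Ca^2/h$. Taking $g$ to be a centered indicator function completes the proof. ∎

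**Existence on a torus.** We use the standard Galerkin method. Let $\mathcal V_n$ be the space of trigonometric vector fields of degree at most $n$. Seek $v(t)\in\mathcal V_n$ with $v(0)=0$, $\partial_t\rho+\nabla\cdot(\rho v)=0$, and

$$\int\rho\,(\partial_tv+v\cdot\nabla v+av)\cdot\Psi+\frac1n\int v\cdot\Psi=\int\rho\operatorname{div}_\pi\Psi\qquad(\Psi\in\mathcal V_n).$$

Characteristics and a contraction argument give a local solution. Taking $\Psi=v$ shows that $\frac12\int\rho|v|^2+\mathrm{KL}(\rho\|\pi)$ decreases at rate $a\int\rho|v|^2+\frac1n\int|v|^2$. Thus $v\in L^2_t(\mathcal V_n)$. On bounded time intervals, $\rho$ therefore stays bounded above and below and $v$ stays bounded, so the solution is global.

As $n\to\infty$, we have $v/n\to0$ in $L^2_{t,x}$. Any weak-$*$ limit of $(\rho,\rho v,\rho vv^\top)$ is a dissipative solution, because the equations are linear in these variables and the inequalities pass to the limit.

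## Appendix B. Convergence of restarted ARWP

### B.1 Proof of Lemma 1

Put $w=G_{T/2}(\rho/Z)$ and $f=w/Z_{T/2}$, so that $Q=\|w\|_2^2$. Let $g_t$ be the heat kernel of $\mathbb R^d$, lift all functions periodically, and define probability measures

$$\mu_x(dz)=g_{T/2}(x-z)\,Z_{T/2}(z)\,dz/Z(x).$$

Then $u(x)=\int f\,d\mu_x$ and $\iint f^2d\mu_x\,\pi_T(dx)=\|w\|_2^2$. Therefore

$$M=\int\operatorname{Var}_{\mu_x}(f)\,\pi_T(dx)\ge0.$$

This computation also applies to signed $\rho$, for which it gives

$$\|u_\rho\|_{L^2(\pi_T)}\le\|w\|_2.\tag{11}$$

Differentiation gives $\nabla u(x)=T^{-1}\operatorname{Cov}_{\mu_x}(f(z),z-x)$. By (5), $\int|z-x|^2d\mu_x\le CT$. Cauchy–Schwarz proves (a).

The kernel $k$ is nonnegative and symmetric, and $\int k(x,y)\pi_T(dy)=1$. Hence $Q(u\pi_T)\le\int u^2d\pi_T=Q-M$. By independence, the off-diagonal terms of $\mathbb EQ(\rho')$ sum to at most $Q(u\pi_T)$. The diagonal terms sum to at most $\max k/N$, and $\max k\le CT^{-d/2}/\pi_{\min}$. This proves (b). ∎

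### B.2 Proof of Lemma 2

Put $\nu=\rho/Z-\psi u$ and $F=Z\nabla u$. The quantity to estimate is $\int\Psi\cdot F\,d\nu$. For $0\le t\le T$ define the Fourier weight

$$\omega_t(\xi)=\min\{e^{t|\xi|^2/2},T^{-A}\}\,(1+t|\xi|^2)^{d/2}.$$

With the unitary Fourier transform, let $\|f\|_{[t]}=\|\omega_t\hat f\|_2$ and $\|\nu\|_*=\|\hat\nu/\omega_T\|_2$.

**Step 1: multiplication.** Let $m=4A+d$. We claim that

$$\omega_t(\xi+\xi')\le C(1+|\xi'|)^m\,\omega_t(\xi).$$

The logarithm of the first factor of $\omega_t$ has Lipschitz constant at most $\sqrt{2AT\log(1/T)}\le CT^{1/4}$. So this factor changes by a bounded ratio if $|\xi'|\le T^{-1/4}$. Otherwise the ratio is at most $T^{-A}\le|\xi'|^{4A}$. The second factor changes by a ratio at most $C(1+|\xi'|)^d$. This proves the claim.

Now let $\|\varphi\|_{C^{m+1}}\le1$. Its Littlewood–Paley pieces $\varphi_j$, $j\ge0$, have spectrum in $|\xi|\le2^{j+1}$ and satisfy $\|\varphi_j\|_\infty\le C2^{-j(m+1)}$. They are convolutions with fixed kernels on $\mathbb R^d$, so $C$ does not depend on the torus.

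Partition the frequencies into cubes of side $2^{j+1}$. Multiplication by $\varphi_j$ couples each cube only to itself and its neighbors, over which $\omega_t$ varies by a ratio at most $C2^{jm}$. By Plancherel, this multiplication has norm at most $C2^{-j}$. Summing over $j$ gives

$$\|\varphi f\|_{[t]}\le C\|\varphi\|_{C^{m+1}}\|f\|_{[t]}.\tag{12}$$

**Step 2: the measure $\nu$.** By Lemma 1(b),

$$\|G_{T/2}\nu\|_2^2=Q-2\int u^2d\pi_T+Q(u\pi_T)\le M.$$

Tile the torus by boxes with sides in $[1,2]$. Since $\rho/Z$ is a positive measure, its mass in a box is at most $C\|w\|_{L^2(\text{box})}$. The embedding $H^d\subset L^\infty$ on each box gives $\|\rho/Z\|_{H^{-d}}\le C\sqrt Q$. Also $\|\psi u\|_2\le C\sqrt Q$. Since $\omega_T^{-1}\le e^{-T|\xi|^2/2}+T^{A-d/2}(1+|\xi|^2)^{-d/2}$, we obtain

$$\|\nu\|_*^2\le C(M+T^{2A-d}Q).\tag{13}$$

**Step 3: the field $F$.** From $Zu=G_T\nu+G_T(\psi u)$ we get

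$$F=(\nabla-\nabla\log Z)G_T\nu+F_T,\qquad F_t:=(\nabla-\nabla\log Z_t)\,G_t(\psi u).$$

By (5) and (12), the $[T]$-norm of the first term is at most

$$C\sup_\xi\big[(1+|\xi|)e^{-T|\xi|^2}\omega_T(\xi)^2\big]\,\|\nu\|_*\le CT^{-1/2}\log^{d+1}(1/T)\,\|\nu\|_*.$$

Both $Z_t$ and $G_t(\psi u)$ solve the heat equation. Direct differentiation therefore gives

$$\partial_tF_t=\Delta F_t+2(\nabla^2\log Z_t)F_t,\qquad F_0=\psi\nabla u.$$

For $t'\le t$ we have $\omega_te^{-(t-t')|\xi|^2}\le C\omega_{t'}$, and $\omega_0=1$. Duhamel's formula, (5) and (12), with $s=m+3$, give

$$\|F_t\|_{[t]}\le C\|F_0\|_2+C\int_0^t\|F_{t'}\|_{[t']}\,dt'.$$

By Grönwall's inequality and Lemma 1(a), $\|F_T\|_{[T]}\le C\sqrt{M/T}$. Finally, (12) gives $|\int\Psi\cdot F\,d\nu|\le C\|F\|_{[T]}\|\nu\|_*$, and (13) completes the proof. ∎

### B.3 Derivatives along particle displacements

From now on assume (8) and (9), with $c_0\le1$. Choose an integer $A$ with $2A-d\ge3+1/\gamma$, and let $s=4A+d+3$. Taking $h_0$ small ensures $T,\theta\le1/2$. Condition (8) implies $N\ge1/T$. Let $r=\eta\bar v$ be the maximal step length, so that

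$$\Lambda r=c_0\theta T.$$

For a configuration $X=(x_i)$, write $u_i=u(x_i)$. Then $Q=\frac1N\sum_iu_i$.

**Lemma 3.** *Along a segment $X+tb$ with $\max_i|b_i|\le r$, we have $\dot Q=\frac2N\sum_i\nabla u(x_i)\cdot b_i$ and*

$$|\dot u_i|\le C\Lambda r\,u_i,\qquad\Big|\frac d{dt}\nabla\log u(x_i)\Big|\le C\Lambda^2r,\qquad\|\dot w\|_2^2\le C\Lambda^2r^2Q,$$

$$\Big|\frac{d^jQ}{dt^j}\Big|\le C\Lambda^j\,\frac1N\sum_iu_i|b_i|^j\qquad(j=2,3).$$

*Proof.* We first show that

$$\frac1N\sum_l|\nabla_{x,y}^jk(x_i,x_l)|\le C\Lambda^ju_i,\qquad j\le3.\tag{14}$$

Write $k(x_i,x_l)$ as the sum of $g_T(z)/(Z(x_i)Z(x_l))$ over the lifts $z$ of $x_i-x_l$. By (5), a derivative of order $j$ multiplies a summand by at most $CT^{-j/2}(1+|z|/\sqrt T)^j$. Summands with $|z|^2\le16T\log N$ therefore contribute at most $C\Lambda^ju_i$.

Every other summand is at most $N^{-1}k(x_i,x_i)\,e^{C|z|-3|z|^2/(16T)}$. Summing over lifts and averaging over $l$, their derivatives contribute at most $CT^{-j/2}k(x_i,x_i)/N$. Since $k(x_i,x_i)/N\le u_i$, this proves (14).

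The first two bounds follow from (14) and the chain rule. The third follows from $\|\dot w\|_2^2=N^{-2}\sum_{i,l}b_i^\top\nabla_x\nabla_yk(x_i,x_l)\,b_l$. The statements about $Q$ use the symmetry of $k$ and $(|b_i|+|b_l|)^j\le C(|b_i|^j+|b_l|^j)$. ∎

### B.4 Energy and momentum between restarts

Fix $X^0$. Let $X^1,X^2,\dots$ be the iterates of step 1 of Algorithm 1, started at rest. Superscripts indicate the iterate. Put $q=1-\theta$. The next restart is applied to $X^J$, where $\mathbb P(J=j)=\theta q^j$ for $j\ge0$. Define

$$D=Q^0-\mathbb EQ^J=-\sum_{j\ge0}q^{j+1}(Q^{j+1}-Q^j).$$

**Lemma 4.** *If $c_0$ is a sufficiently small constant, then $D\ge0$, and every field with $\|\Psi\|_{C^1}\le1$ satisfies*

$$\Big|\mathbb E\int\Psi\cdot\nabla u^J\,d\rho^J\Big|\le \frac C\eta\Big(\frac DT+\theta\sqrt{Q^0D}\Big).\tag{15}$$

*Moreover,*

$$\mathbb E\|u^J-u^0\|^2_{L^2(\pi_T)}\le CT^2Q^0.\tag{16}$$

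*Proof.* Put $b^j_i=\eta p^j_i$ and $f_i^j=-\eta^2\nabla\log u^j(x_i^j)$. The iteration reads

$$f^j=b^{j+1}-b^j+\kappa^j,\qquad X^{j+1}=X^j+b^{j+1},\qquad b^0=0.$$

Here $\kappa_i^j$ is a nonnegative multiple of $b_i^{j+1}$, and it vanishes unless $|b_i^{j+1}|=r$. Define

$$\langle y,z\rangle_j=\frac1N\sum_iu_i^j\,y_i\cdot z_i,\qquad\mathcal K_j=\langle b^j,b^j\rangle_j,\qquad\mathcal C_j=\frac1N\sum_iu^j_i|\kappa_i^j|.$$

All series below converge, since the torus is compact. By Lemma 3, each $u_i$ changes during one step by a factor $1+O(c_0\theta)$.

*Clipping dissipates energy.* We claim that

$$\kappa_i^j\cdot(b_i^{j+1}+b_i^j)\ge\tfrac r2|\kappa_i^j|.\tag{17}$$

Otherwise $\kappa_i^j\neq0$, and the unit vector $e=b_i^{j+1}/r$ satisfies $b_i^j\cdot e<-r/2$. Then $j\ge1$ and $f_i^j\cdot e>3r/2$. Lemma 3 gives $|f_i^j-f_i^{j-1}|\le Cc_0^2r\le r/2$, so $(b_i^{j-1}+f_i^{j-1})\cdot e>0$. But $b_i^j$ is a positive multiple of $b_i^{j-1}+f_i^{j-1}$, a contradiction.

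*Energy balance.* Apply the trapezoidal rule to $Q$ on the segment from $X^j$ to $X^{j+1}$. Changing the ratio of the endpoint weights from $1$ to $q$ costs $O(\theta)$ times the second derivative. By Lemma 3,

$$\frac{1+q}2\,\eta^2(Q^{j+1}-Q^j)=-\langle f^j,b^{j+1}\rangle_j-q\langle f^{j+1},b^{j+1}\rangle_{j+1}+O(c_0^2\theta)\,\mathcal K_{j+1}.$$

Multiply by $-q^j$ and sum:

$$\frac{1+q}{2q}\,\eta^2D=\sum_jq^j\langle f^j,b^{j+1}+b^j\rangle_j+O(c_0^2\theta)\sum_jq^j\mathcal K_{j+1}.$$

By (17),

$$\langle f^j,b^{j+1}+b^j\rangle_j\ge(1-Cc_0\theta)\mathcal K_{j+1}-\mathcal K_j+\tfrac r2\,\mathcal C_j.$$

Since $\mathcal K_0=0$, we have $\sum_jq^j\mathcal K_j=q\sum_jq^j\mathcal K_{j+1}$. Using $q\ge1/2$ and $r/\theta=\eta T$, we conclude for small $c_0$ that

$$\mathbb E\mathcal K_{J+1}+\eta T\,\mathbb E\mathcal C_J\le3\eta^2D.\tag{18}$$

In particular $D\ge0$, and $\mathbb EQ^{J+1}\le2\,\mathbb EQ^J\le2Q^0$.

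*Momentum balance.* Let $\Psi_i^j=\Psi(x_i^j)$. Summation by parts gives

$$\sum_jq^j\langle f^j,\Psi^j\rangle_j=\sum_jq^j\langle\kappa^j,\Psi^j\rangle_j+\sum_jq^j\Big[\langle b^{j+1},\Psi^j\rangle_j-q\langle b^{j+1},\Psi^{j+1}\rangle_{j+1}\Big].$$

We have $|u_i^j\Psi_i^j-qu_i^{j+1}\Psi_i^{j+1}|\le C\theta u_i^{j+1}$. The bracket is therefore at most $C\theta(Q^{j+1}\mathcal K_{j+1})^{1/2}$ in absolute value. Multiplying by $\theta/\eta^2$ and using (18) proves (15).

*Displacement.* For small $c_0$ we have $Q^j\le e^{\theta j/2}Q^0$. By (11) and Lemma 3,

$$\|u^j-u^0\|_{L^2(\pi_T)}^2\le C(\theta Tj)^2e^{\theta j/2}Q^0.$$

Averaging with the weights $\theta q^j\le\theta e^{-\theta j}$ proves (16). ∎

### B.5 Proof of Theorem 2

Fix $c_0$ as in Lemma 4. Put

$$U=\mathbb E(u^J)^2,\qquad\Gamma=D+\mathbb EM^J,\qquad\mathcal E=\theta^{-2}\Gamma+T^2Q^0.$$

Our choice of $A$ gives $T^{2A-d}\le hT^3$, and (9) gives $\Lambda/h=T/\theta^2$. Hence Lemma 2 and (15) show that, whenever $\|\Psi\|_{C^s}\le1$,

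$$\frac1h\Big|\int\Psi\cdot\nabla U\,d\pi_T\Big|\le C\Big(\frac\Gamma{\theta^2}+\frac T\theta\sqrt{Q^0\Gamma}+T^2Q^0\Big)\le C\mathcal E.\tag{19}$$

Let $\zeta$ be a smooth even probability density supported in the unit ball. For measurable $|\Psi_0|\le1$, the field $\Psi=\zeta*(\pi_T\Psi_0)/\pi_T$ has $\|\Psi\|_{C^s}\le C$ by (5). Substituting it into (19) and optimizing over $\Psi_0$ gives

$$\int|\nabla(\zeta*U)|\,d\pi_T\le Ch\,\mathcal E.$$

By (5), $\pi_T$ satisfies (1) with constant $ch$. Thus $\zeta*U$ is within $C\mathcal E$ of a constant in $L^1(\pi_T)$.

Next, $\pi_T$ varies by a bounded ratio on unit balls. By Lemma 1(a),

$$\int|\zeta*U-U|\,d\pi_T\le C\int|\nabla U|\,d\pi_T\le C\sqrt{Q^0\Gamma/T}\le C\mathcal E.$$

The last step uses $\theta^2\le T^3$, which follows from $h\le T^2$. Since $(\sqrt U-\sqrt z)^2\le|U-z|$ for $z\ge0$, we conclude that $\operatorname{Var}_{\pi_T}(\sqrt U)\le C\mathcal E$.

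Minkowski's inequality gives $|\sqrt U-u^0|^2\le\mathbb E|u^J-u^0|^2$ pointwise. Together with (16), this yields

$$Q^0-1=\Gamma+\mathbb E\operatorname{Var}_{\pi_T}(u^J)\le C\mathcal E.$$

For small $h_0$ we may absorb the term $CT^2(Q^0-1)$, which gives

$$\Gamma\ge c\theta^2(Q^0-1)-C\theta^2T^2.$$

By Lemma 1(b) and (8), the energy $Q'$ after the restart satisfies

$$\mathbb E(Q'-1)\le Q^0-1-\Gamma+C\theta^2T^2\le(1-c\theta^2)(Q^0-1)+C\theta^2T^2.$$

Initially $Q\le\max k\le CN$. Iterating gives $\mathbb EQ(\rho^{[R]})-1\le CNe^{-c\theta^2R}+CT^2$. By (5) and Lemma 1(a),

$$\chi^2(\operatorname{WProx}\rho\,\|\,\pi)\le C(Q(\rho)-1)+CT^2,$$

which proves the first assertion. For the second, take $R=\lceil C\theta^{-2}\log N\rceil$. The expected number of iterations is $R/\theta$, and $\theta^{-3}=h^{-3/2}T^{-9/4}(\log N)^{3(d+1)/2}$. ∎

## Appendix C. Lower bound for kinetic Langevin diffusion

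We prove Theorem 3. Positions are written $(x,y)$ and momenta $v=(v_x,v_y)$.

### C.1 The potential

Let $\ell=\log n$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. Fix a smooth $1$-periodic $\xi_0$ that equals $t^2$ for $|t|\le1/4$ and is at least $1/16$ on $[1/4,3/4]$. Put $\xi(x)=\ell^2\xi_0(x/\ell)$. For $x\in\mathbb R/n\ell\mathbb Z$ and $|y|\le\ell/2$, define

$$V_0=\frac{y^2}2+2\vartheta(y)\xi(x)+\big(\xi(x)+y^2\vartheta(\ell y)\big)^{-1/2}\in(0,\infty],\qquad V=\int_0^{V_0}\vartheta(\ell-t)\,dt.$$

Then $V=V_0$ where $V_0\le\ell$, and $V$ is constant where $V_0\ge\ell+1$. In particular $0\le V\le\ell+1$, and $V$ is constant near $|y|=\ell/2$. So $V$ is smooth on the torus with sides $n\ell$ and $\ell$. Where $V_0\le\ell+1$, the expression under the inverse square root is at least $(\ell+1)^{-2}$. All derivatives of $V$ up to order $s$ are therefore at most $\ell^C$.

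A dilation by $\varrho=\ell^C$ enforces (4). It divides $h$ by $\varrho$ and $\pi_{\min}$ by $\varrho^2$. If $(X,P)$ solves (2) for the dilated potential, then $(X_{\varrho t}/\varrho,P_{\varrho t})$ solves it for $V$ with friction $\varrho a(\varrho t)$. It thus suffices to prove the remaining claims for $V$.

### C.2 Isoperimetry

We have $(en)^{-1}\le e^{-V}\le1$, so $\pi_{\min}\ge(en^2\ell^2)^{-1}$. Consider the closed polygon that visits, for $j=0,\dots,n-1$, the points

$$(j\ell-2,-2),\quad(j\ell-2,2),\quad(j\ell+2,2),\quad(j\ell+2,-2).$$

We have $V\le C$ on every axis-parallel unit square centered on this polygon. In particular $\int e^{-V}\ge cn$.

For Lipschitz $f$, let $f_j$ be its mean on the unit square centered at $(j\ell-2,-2)$. Sliding this square along the polygon gives

$$|f_j-f_0|\le C\int|\nabla f|e^{-V}.$$

Let $\Omega_j=\{|x-j\ell|\le\ell/2\}$. The unweighted $L^1$ Poincaré inequality on this square gives

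$$\int_{\Omega_j}|f-f_j|\le C\ell^3\int_{\Omega_j}|\nabla f|\le Cn\ell^3\int_{\Omega_j}|\nabla f|e^{-V}.$$

Summing over $j$ yields $\int|f-f_0|e^{-V}\le Cn\ell^3\int|\nabla f|e^{-V}$. This proves (a).

### C.3 A conserved cell index

Let $\mathcal T=v\cdot\nabla-\nabla V\cdot\nabla_v$ and $H=V+|v|^2/2$. Consider the region $\{V<\ell\}$.

Where $y\le0$, this region avoids $x\in\ell\mathbb Z$, because $y^2\vartheta(\ell y)\le\ell^{-2}$ there. Where $y\ge0$, we have $2\xi<\ell$, so $\bar x=x-j\ell$ satisfies $|\bar x|<\ell/4$ for some $j$. There

$$V=2\bar x^2+\frac{y^2}2+\frac1R,\qquad R=(\bar x^2+y^2)^{1/2}.$$

This potential belongs to the classical family that separates in parabolic coordinates. With $L=\bar xv_y-yv_x$, we compute

$$\mathcal TL=3\bar xy,\qquad\mathcal T(v_yL)=\mathcal T(\bar xy^2)+\frac{yL}{R^3},\qquad\mathcal T\frac{\bar x}R=-\frac{yL}{R^3}.$$

Hence

$$F=v_yL-\bar xy^2+\bar x/R$$

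satisfies $\mathcal TF=0$. On $y=0$ it equals $\bar xv_y^2+\operatorname{sign}\bar x$. This is at least $1$ for $\bar x>0$ and at most $-1$ for $\bar x<0$.

On $\{V<\ell\}$ define, modulo $n$,

$$I=\begin{cases}j,&y\le0,\ \ j\ell<x<(j+1)\ell,\\ j-1+\vartheta(2F),&y\ge0,\ \ |x-j\ell|<\ell/4.\end{cases}$$

The two formulas agree on $y=0$, and $I$ is locally constant near that set. So $I$ is smooth, and

$$\mathcal TI=0,\qquad|I-x/\ell|\le2,\qquad|\nabla_vI|\le C\ell|v|.$$

Let $\operatorname{cs}$ be the cosine rescaled to have period one. Define

$$\phi=\operatorname{cs}\Big(\frac x{n\ell}\Big),\qquad\sigma=\vartheta(\ell-2-H),\qquad\Theta=\phi+\sigma\,\big(\operatorname{cs}(I/n)-\phi\big).$$

The cutoff $\sigma$ is supported in $\{H\le\ell-1\}$, so $\Theta$ is globally smooth. Since $\mathcal TH=0$, we have $\mathcal T\Theta=(1-\sigma)v_x\partial_x\phi$. At every position,

$$\int_{\{H\ge\ell-2\}}|v|e^{-H}dv\le C\sqrt\ell/n.$$

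With $\mu=\pi\otimes\mathcal N(0,I_2)$, these facts give

$$|\Theta-\phi|\le\frac Cn,\qquad|\nabla_v\Theta|\le\frac{C\ell^{3/2}}n,\qquad\|\mathcal T\Theta\|_{L^1(\mu)}\le\frac{C\ell^{3/2}}{n^2}.\tag{20}$$

### C.4 Slow mixing

Since $\pi$ is $\ell$-periodic in $x$, we have $\int\phi\,d\pi=0$ and $\int\phi^2d\pi=1/2$. Take $\rho_0=(1+\phi)\pi$, and let $f_t$ be the density of the solution of (2) relative to $\mu$. The maximum principle and the $L^2$ energy inequality give

$$0\le f_t\le2,\qquad\int_0^\infty a(t)\|\nabla_vf_t\|_{L^2(\mu)}^2\,dt\le2.$$

For a test function $g$,

$$\frac d{dt}\int gf_t\,d\mu=\int f_t\,\mathcal Tg\,d\mu-a(t)\int\nabla_vg\cdot\nabla_vf_t\,d\mu.$$

By monotonicity, $[0,t]$ splits into at most two intervals, with $a\ge1$ on one and $a\le1$ on the other.

Where $a\ge1$, take $g=\phi$. Gaussian integration by parts turns the derivative into $\int\partial_x\phi\,\partial_{v_x}f\,d\mu$. By Cauchy–Schwarz, $\mathbb E\phi(X)$ changes by at most $C\sqrt t/n$ on this interval.

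Where $a\le1$, take $g=\Theta$, and use (20) and $a\le\sqrt a$. Combining the two intervals,

$$\Big|\mathbb E\phi(X_t)-\frac12\Big|\le\frac Cn+C\ell^{3/2}\Big(\frac{\sqrt t}n+\frac t{n^2}\Big).$$

For $t\le n^2/\ell^4$ and large $n$, this gives $\mathbb E\phi(X_t)\ge1/4$. Since $|\phi|\le1$ and $\int\phi\,d\pi=0$, claim (b) follows. ∎

The function $\phi$ does not depend on $t$, and after the dilation it satisfies $|\mathcal L\phi|\le C/n$. Exponential averaging with $\tau\le n^2/\ell^5$, followed by $\mathsf P_1$, therefore still leaves a total variation distance of at least $1/8-o(1)$.
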